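# On the Limits of Preconditioning the Fused Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian and Jia showed that the Puffer Transformation lets the Fused Lasso Signal Approximator (FLSA) recover the jump pattern of a sequence when the sparsity penalty is dropped. We ask whether any preconditioner lets the FLSA, with both of its penalties, recover the jumps and the zeros together. We answer the question for the fused Lasso on every weighted graph. Some preconditioner satisfies the irrepresentable condition for all signals if and only if the graph Laplacian does. This happens if and only if $\rho<2$, where $\rho$ is the largest $\ell_1$ norm of a unit electrical flow between adjacent vertices. Non-asymptotic bounds show that the best preconditioner needs a signal-to-noise ratio of order $1/(2-\rho)$, up to a logarithmic factor. For the FLSA on $n$ points, the best preconditioner with the best tuning parameters needs a ratio of exact order $(1+\sqrt2)^{n/2}$. Position-dependent penalties reduce this to order $n$, up to a factor $\sqrt{\log n}$, and binomial weights attain that order. On a grid of size $4\times5$ or more, no preconditioner works with any weights.

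## 1. Introduction

Consider a sequence of observations
$$y_i=\mu_i^*+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with independent $N(0,\sigma^2)$ errors, where $\mu^*$ is constant on blocks and vanishes on some of them. In copy number data, for instance, the jumps of $\mu^*$ are breakpoints and its zeros are normal regions (Tibshirani and Wang, 2008). The FLSA (Tibshirani et al., 2005; Friedman et al., 2007) has one penalty for each feature. With $Y=(y_1,\dots,y_n)^T$, it is the case $F=\mathrm{Id}$ of
$$\hat\mu=\operatorname*{argmin}_\mu\ \frac12\|F(Y-\mu)\|_2^2+\lambda_1\sum_{i=1}^n|\mu_i|+\lambda_2\sum_{i=1}^{n-1}|\mu_{i+1}-\mu_i|.\tag{2}$$
The matrix $F$ is called a preconditioner.

Qian and Jia (2012) studied $\lambda_1=0$. For $F=\mathrm{Id}$, they found that the irrepresentable condition fails when a block of several points lies between two jumps of the same direction. They repaired this with the Puffer Transformation of Jia and Rohe (2012), which recovers all jump signs once the jumps exceed a multiple of $\sigma\sqrt{\log n}$. They close with an example in which the FLSA cannot find the jumps and the zeros at the same time. We ask whether preconditioning can repair this as well.

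**Definition 1 (Joint Recovery).** An estimate $\hat\mu$ achieves joint recovery if $\operatorname{sign}(\hat\mu_i)=\operatorname{sign}(\mu_i^*)$ and $\operatorname{sign}(\hat\mu_{i+1}-\hat\mu_i)=\operatorname{sign}(\mu^*_{i+1}-\mu^*_i)$ for all $i$.

With both penalties there are $2n-1$ penalized contrasts in $n$ dimensions, so no $F$ can make them orthogonal. The same difficulty arises on any graph with a cycle. We show that, nevertheless, one explicit preconditioner works whenever any does, and one number attached to the graph determines how well.

For the sequence model the answer is as follows. Suppose that the nonzero values and jumps of $\mu^*$ are at least $\Delta$ in size. The table gives the order of $\Delta/\sigma$ needed for joint recovery of every such signal with a fixed probability above $1/2$.

| Penalty | $F=\mathrm{Id}$ | Best $F$ |
|---|---|---|
| Best $\lambda_1,\lambda_2>0$ | impossible for $n\ge4$ (the known staircase problem) | $(1+\sqrt2)^{n/2}$ |
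| Best position-dependent weights | at least $n^2$ | between $n$ and $n\sqrt{\log n}$ |

These limits belong to the estimators. Thresholding the $y_i$ and their differences separately finds all the signs when $\Delta/\sigma$ is a large multiple of $\sqrt{\log n}$.

The irrepresentable condition of Zhao and Yu (2006) was extended to analysis and polyhedral penalties by Vaiter et al. (2013), Graczyk et al. (2023) and Hejný et al. (2024). Failures of the unpreconditioned fused Lasso are described by Rojas and Wahlberg (2014) for sequences, Ortelli and van de Geer (2018) for trees, and Sharpnack et al. (2012) for other graphs. These works take the design as given. The closest result is that of Hejný et al. (2024, Proposition 4.4), who show that suitable concave fusion weights make every pattern recoverable when $F=\mathrm{Id}$ and $n$ is fixed. Theorem 6 shows that any such weighting needs $\Delta/\sigma$ of order at least $n^2$, and that preconditioning gains almost a factor $n$. Kelner et al. (2021) prove lower bounds against all preconditioners in a different problem, where the penalty is transformed and the design is underdetermined.

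Our criterion involves a quantity known from network routing. On an unweighted graph, $\rho$ is the competitive ratio of electrical routing (Lawler and Narayanan, 2009; Kelner and Maymounkov, 2011; see also Schild et al., 2017). To our knowledge it has not been connected to pattern recovery before.

Section 2 rewrites the FLSA as a fused Lasso on a graph. Section 3 analyzes the Laplacian preconditioner, and Section 4 compares it with all others. Section 5 returns to joint recovery, Section 6 gives further examples, and Section 7 concludes. The longer proofs are in the appendix.

## 2. FLSA and the Fused Lasso on a Graph

Let $G=(V,E)$ be a connected simple graph on $V=\{0,1,\dots,n\}$ with edge weights $w_e>0$. A signal $\mu\in\mathbb R^n$ is a function on $V$ with $\mu_0=0$. Any other function on $V$, such as an indicator $1_A$, is identified with a signal by subtracting its value at $0$.

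Give each edge $e=(i,j)$ a fixed direction, and define $b_e$ by $b_e^T\mu=\mu_i-\mu_j$. Let $D$ be the matrix with rows $b_e^T$, and put
$$W=\operatorname{diag}(w_e),\qquad J(\mu)=\sum_e w_e|b_e^T\mu|,\qquad L=D^TWD.$$
Since $G$ is connected, $J$ is a norm and the Laplacian $L$ is positive definite.

We observe $Y=\mu^*+\epsilon$, where $\epsilon$ is a nondegenerate centered Gaussian vector. Let $\tau_e$ be the standard deviation of $b_e^T\epsilon$, and let $\tau=\min_e\tau_e$. For positive definite $Q=F^TF$ and $\lambda>0$, define
$$\hat\mu(Q,\lambda)=\operatorname*{argmin}_\mu\ \tfrac12(Y-\mu)^TQ(Y-\mu)+\lambda J(\mu).\tag{3}$$
This covers two problems.

* The estimator (2) is (3) on the *fan*, which consists of the path $1,\dots,n$ and the *spokes* $(i,0)$. Here $\tau_e=\sigma$ on spokes and $\tau_e=\sqrt2\sigma$ on path edges.
* In the graph fused Lasso without a sparsity penalty, every vertex is observed with independent noise. Minimizing over the unpenalized constant leaves a problem (3) with data $y_i-y_0$. Here every $\tau_e$ equals $\sqrt2\sigma$.

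The *pattern* of $\mu$ is $\operatorname{sign}(D\mu)$, and an edge is *fused* if $b_e^T\mu=0$. Following Qian and Jia, we write $\hat\mu=_{js}\mu^*$ when the patterns agree. On the fan this is joint recovery. Let $\mathcal M(\Delta)$ be the set of signals with $|b_e^T\mu|\ge\Delta$ on all unfused edges, and put
$$R(Q,\lambda,\Delta)=\sup_{\mu^*\in\mathcal M(\Delta)}P\big(\hat\mu(Q,\lambda)\ne_{js}\mu^*\big).$$
We write $\bar\Phi$ for the standard normal upper tail and $q_\alpha=\bar\Phi^{-1}(\alpha)$.

Let $\mathcal O$ be the set of patterns with no fused edge, and let $z_s=D^TWs$ for $s\in\mathcal O$. Say that $u\in[-1,1]^E$ *extends* $\mu$ if $u_e=\operatorname{sign}(b_e^T\mu)$ on every unfused edge. Since $J(\mu)=\max_{s\in\mathcal O}z_s^T\mu$, the subdifferential has two descriptions:
$$\partial J(\mu)=\{D^TWu:u\text{ extends }\mu\}=\operatorname{conv}\{z_s:s\in\mathcal O\text{ extends }\mu\}.\tag{4}$$
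The optimality condition for (3) is
$$Q(Y-\hat\mu)=\lambda z,\qquad z\in\partial J(\hat\mu).\tag{5}$$
Nothing is lost by excluding singular $Q$. The $z_s$ span $\mathbb R^n$, so by (5) a singular $Q$ never produces some pattern in $\mathcal O$.

**Definition 2 (Irrepresentable Condition).** The matrix $Q$ satisfies the irrepresentable condition for $\mu$ if $Qv=D^TWu$ for some $v$ and some $u$ extending $\mu$, with $b_e^Tv=0$ and $|u_e|<1$ on every fused edge of $\mu$.

This is condition (25) of Hejný et al. (2024). On a tree, the change of variables $\theta=WD\mu$ turns it into the usual condition for the Lasso.

To handle signals with few blocks, partition $V$ into connected sets $B_0\ni0,B_1,\dots,B_k$, with $k\ge1$. The *merged graph* $H$ has these sets as vertices. The weight between two sets is the total weight of the edges joining them. Let $U$ have columns $1_{B_1},\dots,1_{B_k}$. Then $H$ has penalty $J(U\nu)$ and Laplacian $U^TLU$.

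**Lemma 1.** *Let $\mu^*=U\nu^*$, $\bar Q=U^TQU$ and $\bar Y=\bar Q^{-1}U^TQY$. Then $\bar Y-\nu^*$ is a nondegenerate centered Gaussian vector. Whenever $\hat\mu(Q,\lambda)=_{js}\mu^*$, the estimator on $H$ computed from $(\bar Y,\bar Q,\lambda)$ has the pattern of $\nu^*$.*

*Proof.* The first claim holds because $\bar Q^{-1}U^TQ$ is a left inverse of $U$. If $\hat\mu=_{js}\mu^*$, then $\hat\mu=U\hat\nu$ for some $\hat\nu$, since each $B_j$ is connected. Thus $\hat\nu$ minimizes (3) over signals $U\nu$. Up to an additive constant, this is the objective on $H$. ∎

## 3. The Laplacian Preconditioner

The centered design $\tilde X$ of Qian and Jia is the pseudo-inverse of the difference matrix. Their Puffer Transformation satisfies $F^TF=(\tilde X\tilde X^T)^+$, which is the Laplacian of the path. Its natural extension to a graph is therefore $Q=L$.

Regard the weights as conductances. For an edge $f=(i,j)$, the potential $h=L^{-1}b_f$ drives a unit current from $i$ to $j$, with current $I_e=w_eb_e^Th$ on the edge $e$.

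**Definition 3 (Flow Length).** Put
$$\rho_f=\sum_e w_e|b_e^TL^{-1}b_f|,\qquad \rho=\max_f\rho_f,\qquad \eta_f=2-\rho_f,\qquad \eta=2-\rho.$$

These numbers do not depend on which vertex is labelled $0$, or on a common scaling of the weights.

For a matrix $K$, a pattern $s\in\mathcal O$ and an edge $f$, define the *margin*
$$m_K(s,f)=s_f\,b_f^TKz_s.\tag{6}$$
When $K=\lambda Q^{-1}$ and $\hat\mu$ has pattern $s$, this is the amount by which (3) shrinks the jump across $f$.

**Lemma 2.** *For all $s\in\mathcal O$ and $f\in E$, we have $2-\rho_f\le m_{L^{-1}}(s,f)\le\rho_f$. For each $f$, the lower bound is attained by some $s$ with $s_f=1$.*

*Proof.* Let $f=(i,j)$ and $s=\operatorname{sign}(Dx)$. Replacing $s$ by $-s$ if necessary, assume $s_f=1$. Then $m_{L^{-1}}(s,f)=\sum_eI_es_e$.

The current flows from higher to lower potential. It is therefore a convex combination, with weights $p_\pi$, of unit flows along paths $\pi$ from $i$ to $j$ on which $h$ strictly decreases. In particular $\rho_f=\sum_\pi p_\pi|\pi|$, where $|\pi|$ is the number of steps.

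A path contributes $+1$ for each step on which $x$ decreases and $-1$ for each other step. Since $x_i>x_j$, at least one step decreases $x$. The contribution thus lies in $[2-|\pi|,|\pi|]$, which gives both bounds.

For equality, take an injective $x$ that is largest at $i$ and orders the other vertices opposite to $h$. Then $x$ decreases on the first step of each path and on no other step. ∎

On a path, $Q=L$ gives soft thresholding of the differences. The next theorem shows that $\rho-1$ bounds the departure from soft thresholding on any graph. Write $SH_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$, applied coordinatewise.

**Theorem 1.** *For every $Y$ and $\lambda$, there is a vector $r$ with $|r_e|\le\rho_e-1$ for all $e$ such that*
$$D\hat\mu(L,\lambda)=SH_\lambda(DY+\lambda r).\tag{7}$$
*If $\eta>0$ and $\mu^*\in\mathcal M(\Delta)$, then $\hat\mu(L,\Delta/2)=_{js}\mu^*$ whenever $|b_e^T\epsilon|<\eta_e\Delta/2$ for all $e$. Consequently,*
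$$R(L,\Delta/2,\Delta)\le\sum_e2\bar\Phi\Big(\frac{\eta_e\Delta}{2\tau_e}\Big)\le\sum_e\exp\Big(-\frac{\eta_e^2\Delta^2}{8\tau_e^2}\Big).\tag{8}$$

*Proof.* By (4) and (5), $L(Y-\hat\mu)=\lambda\sum_sp_sz_s$, a convex combination over patterns extending $\hat\mu$. Put
$$u=\sum_sp_ss,\qquad r=\sum_sp_s(s-DL^{-1}z_s).$$
Lemma 2 gives $|r_e|\le\rho_e-1$. We have $D\hat\mu+\lambda u=DY+\lambda r$, and $u$ extends $\hat\mu$. This is equivalent to (7).

Now let $\lambda=\Delta/2$. Under the condition on the noise, every coordinate of $DY+\lambda r$ differs from that of $D\mu^*$ by less than $\lambda$. Soft thresholding therefore returns the correct signs. A union bound gives (8). ∎

On a tree $\rho=1$, and we obtain the recovery theorem of Qian and Jia with a better constant.

## 4. General Preconditioners

We now show that the condition $\rho<2$ is necessary whatever the preconditioner. The proof groups the patterns into the vertex sets of certain polytopes.

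These polytopes are classical. Up to scaling and translation they are the Delaunay cells of the cut lattice of $G$ (Bacher et al., 1997), and their vertices are the acyclic orientations that make up a toric poset (Develin et al., 2016). We prove what we need directly.

**Lemma 3.** *Fix $s\in\mathcal O$, let $r=s-DL^{-1}z_s$, and put*
$$\mathcal C=\{\phi\in\mathbb R^n:\|D\phi+r\|_\infty\le1\}.$$
*Then $\mathcal C$ is a nonempty polytope. At each of its vertices $\phi$, the vector $s'=D\phi+r$ belongs to $\mathcal O$ and $L\phi=z_{s'}$.*

*Proof.* The set is bounded because $D$ has full column rank. Write $s=\operatorname{sign}(Dx)$ and $\phi_s=L^{-1}z_s$. For small $\varepsilon>0$, the point $\phi^\circ=\phi_s-\varepsilon x$ satisfies all the constraints strictly.

At a vertex $\phi$, the edges with tight constraints contain a spanning tree. On this tree $b_e^T(\phi-\phi_s)\in\{0,\pm2\}$, so $\phi-\phi_s\in2\mathbb Z^n$. Hence $s'=s+D(\phi-\phi_s)$ has odd integer entries, which must be $\pm1$.

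Because $\|D\phi^\circ+r\|_\infty<1$, we have $s'=\operatorname{sign}D(\phi-\phi^\circ)\in\mathcal O$. Finally, $D^TWr=0$ gives $z_{s'}=L\phi$. ∎

Call an edge $f$ *free* in $s\in\mathcal O$ if replacing $s_f$ by $0$ gives the pattern of some signal. The next lemma is the main step.

**Lemma 4.** *Let $K$ be invertible and $\delta>0$. Suppose that $m_K(s,f)\ge\delta$ whenever $f$ is free in $s$. Then $\eta>0$. Moreover, there is an edge $f$ such that*
$$\eta\, b_f^TKL\psi\ge\delta\qquad\text{for every $\psi$ with } b_f^T\psi=\|D\psi\|_\infty=1.$$

*Proof.* We first extend the hypothesis to all pairs $(s,e)$. Write $s=\operatorname{sign}(Dx)$ and direct each edge from the larger to the smaller value of $x$. Then $m_K(s,e)$ is the drop of $Kz_s$ along $e$.

Take a longest directed path from the tail of $e$ to its head. Each edge of this path is the only directed path between its own ends. Contracting that edge creates no directed cycle, so a topological ordering of the contracted graph shows that the edge is free. Summing the drops along the path gives $m_K(s,e)\ge\delta$.

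Next choose $f$ with $\rho_f=\rho$, and choose $s$ with $s_f=1$ attaining the lower bound in Lemma 2. The vector $r$ of Lemma 3 then satisfies
$$r_f=\|r\|_\infty=1-\eta.$$
Put $T=KL$. Suppose $\phi\in\mathcal C$ has a tight constraint $b_e^T\phi+r_e=\xi_e\in\{\pm1\}$. Then $\phi$ is a convex combination of vertices whose patterns satisfy $s'_e=\xi_e$. Since $T$ maps each such vertex to $Kz_{s'}$,
$$\xi_e\,b_e^TT\phi\ge\delta.\tag{9}$$
So the vector field $T\phi$ points outward on the whole boundary of $\mathcal C$.

We show that it vanishes inside, by the fixed point argument of Hartman and Stampacchia (1966). By Brouwer's theorem, some $\phi\in\mathcal C$ equals the Euclidean projection of $\phi-T\phi$ onto $\mathcal C$. At this point $-T\phi=\sum_ec_e\xi_eb_e$, where the sum is over tight constraints and $c_e\ge0$. Taking the inner product with $T\phi$ and using (9) gives $-\|T\phi\|_2^2\ge0$. Since $T$ is invertible, $\phi=0$.

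Thus $0\in\mathcal C$, and by (9) no constraint is tight at $0$. This says that $\|r\|_\infty<1$, that is, $\eta>0$.

Finally, let $\psi$ be as in the statement. Then $\|\eta D\psi+r\|_\infty\le1$, and the coordinate at $f$ equals $1$. Apply (9) to $\phi=\eta\psi$. ∎

To connect margins with recovery, let $K=\lambda Q^{-1}$ and let $f$ be free in $s$. Let $\mu^*$ have pattern $s$ except that $f$ is fused. Every $u$ extending $\mu^*$ satisfies
$$s_fb_f^TKD^TWu=m_K(s,f)-(1-s_fu_f)\,w_fb_f^TKb_f.\tag{10}$$
If the pattern is recovered, then $b_f^T(Y-\hat\mu)=b_f^T\epsilon$. Hence (5) and (10) give
$$\hat\mu(Q,\lambda)=_{js}\mu^*\quad\Longrightarrow\quad s_fb_f^T\epsilon\le m_K(s,f).\tag{11}$$

**Theorem 2.** *The following are equivalent.*

1. *Some positive definite $Q$ satisfies the irrepresentable condition for every signal.*
2. *The Laplacian $L$ satisfies it for every signal.*
3. *$\rho<2$.*

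*If $\rho\ge2$, then for every $Q$ there is a pattern with exactly one fused edge such that every $\mu^*$ with this pattern satisfies*
$$P\big(\hat\mu(Q,\lambda)=_{js}\mu^*\text{ for some }\lambda>0\big)\le\tfrac12.$$

*Proof.* Assume $\rho<2$, and let $\mu\in\mathcal M(\Delta)$. Apply Theorem 1 with $Y=\mu$ and $\lambda=\Delta/2$, so that $\hat\mu=_{js}\mu$. Take $u$ and $r$ from its proof and put $v=(\mu-\hat\mu)/\lambda$. Then $Lv=D^TWu$. On fused edges, $b_e^Tv=0$ and $|u_e|=|r_e|\le1-\eta$. Thus statement 3 implies statement 2, which implies statement 1.

Now assume $\rho\ge2$ and fix $Q$. By Lemma 4, some free pair has $m_{Q^{-1}}(s,f)\le0$. Consider the pattern obtained from $s$ by fusing $f$. By (10), $b_f^TQ^{-1}D^TWu\ne0$ for every extension $u$ with $|u_f|<1$, so the irrepresentable condition fails. By (11), recovery at any $\lambda$ forces $s_fb_f^T\epsilon\le0$, which has probability $1/2$. ∎

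The Laplacian is also close to optimal in the signal strength it needs.

**Theorem 3.** *For every positive definite $Q$ and all $\lambda,\Delta>0$,*
$$R(Q,\lambda,\Delta)\ge\bar\Phi\Big(\frac{3\max(\eta,0)\,\Delta}{2\tau}\Big).\tag{12}$$

The proof is in Appendix A. It follows that an error probability $R\le\alpha<1/2$ requires
$$\eta>0\quad\text{and}\quad\Delta\ge\frac{2\tau q_\alpha}{3\eta}.\tag{13}$$
When all $\tau_e$ are equal, (8) shows that $\Delta\ge2\tau q_{\alpha/(2|E|)}/\eta$ suffices for the Laplacian. The ratio of the two bounds tends to $3$ as $\alpha\to0$, on every weighted graph with $\eta>0$.

One might hope that another preconditioner does better on simple signals. Call the connected components of the graph of fused edges the *pieces* of a signal.

**Theorem 4.** *For each $k\ge1$, the following are equivalent.*

1. *Some positive definite $Q$ satisfies the irrepresentable condition for every signal with at most $k$ pieces.*
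2. *The Laplacian $L$ satisfies it for every such signal.*
3. *Every merged graph with at most $k+1$ vertices has $\rho<2$.*

The proof is in Appendix B. On a graph with at most three vertices, every flow path has at most two steps and some current uses the direct edge, so $\rho<2$. The Laplacian therefore always handles signals with two pieces. Section 6 shows that three pieces can defeat every preconditioner.

## 5. Joint Recovery of Jumps and Zeros

We return to model (1). Give the fan spoke weights $a_i$ and path weights $w_i$, so that
$$J(\mu)=\sum_{i=1}^na_i|\mu_i|+\sum_{i=1}^{n-1}w_i|\mu_i-\mu_{i+1}|.$$
Put $w_0=w_n=0$ and $\gamma_j=w_j-w_{j-1}$.

**Lemma 5.** *On the fan, with $g=L^{-1}\gamma$,*
$$\eta_{(i,0)}=1-M_i,\qquad\text{where } M_i=\sum_ja_j(L^{-1})_{ij}\,|j-i|,\tag{14}$$
$$\eta_{(i,i+1)}=g_i-g_{i+1}.\tag{15}$$

*Proof.* Send a unit current from $i$ to $0$. All potentials are nonnegative by the maximum principle, so the spoke currents $p_j=a_j(L^{-1})_{ij}$ form a probability vector. Each path edge carries the sum of the $p_j$ lying beyond it as seen from $i$. Hence $\rho_{(i,0)}=1+\sum_jp_j|j-i|$.

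Now let $f=(i,i+1)$ and $h=L^{-1}b_f$. The current $1-I_f\ge0$ that avoids $f$ passes through the left part of the fan to vertex $0$, and returns through the right part. So $h_j\ge0$ for $j\le i$ and $h_j\le0$ for $j>i$, and the spokes carry a total of $2(1-I_f)$. Conservation of current gives
$$w_j(h_{j+1}-h_j)=\begin{cases}\sum_{l\le j}a_l|h_l|,&j<i,\\[2pt] \sum_{l>j}a_l|h_l|,&j>i.\end{cases}\tag{16}$$
Therefore
$$\rho_f=2(1-I_f)+I_f+\sum_{j\ne i}w_j(h_{j+1}-h_j)=2-\gamma^Th,$$
and $\gamma^Th=b_f^Tg$. ∎

We first treat the FLSA itself, for which we may take $w_i=1$ and $a_i=\lambda_1/\lambda_2$.

**Theorem 5.** *Consider joint recovery by the estimator (2) with $\lambda_1,\lambda_2>0$, and fix $0<\alpha<1/2$.*

1. *Fix the ratio $\lambda_1/\lambda_2$. A preconditioner satisfying the irrepresentable condition for all signals exists for every $n$ if and only if $\lambda_1/\lambda_2\ge2\sqrt2-2$.*
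2. *Let $\Delta_n$ be the infimum of the $\Delta$ for which some $(F,\lambda_1,\lambda_2)$ has error probability at most $\alpha$ on all of $\mathcal M(\Delta)$. There are positive constants $c,C$, depending only on $\alpha$, such that for $n\ge4$,*
$$c\,\sigma(1+\sqrt2)^{n/2}\le\Delta_n\le C\,\sigma(1+\sqrt2)^{n/2}.$$
*The Laplacian preconditioner attains the upper bound.*
3. *Let $4\le k\le n$. If the error probability is at most $\alpha$ for the signals in $\mathcal M(\Delta)$ with at most $k$ constant blocks, then*
$$\Delta\ge\frac{2\sigma q_\alpha}{3\sqrt n}\Big(\frac n{6k}\Big)^{\lfloor k/2\rfloor-1}.$$

The proof is in Appendix C. The exponential rate comes from a conflict between (14) and (15). The spokes need a large ratio $\lambda_1/\lambda_2$, so that current leaves the path quickly. A large ratio in turn makes $g$ exponentially flat in the middle of the sequence.

Position-dependent weights ease this conflict, and the best value of $\eta$ can be found exactly.

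**Theorem 6.** *Let $n\ge2$ and $0<\alpha<1/2$.*

1. *All positive weights on the fan satisfy $\eta\le2/(n+1)$. Equality holds for*
$$a_i=\binom{n-1}{i-1},\qquad w_i=\binom{n-2}{i-1}.\tag{17}$$
2. *For any weights and any preconditioner, $R\le\alpha$ requires $\Delta\ge(n+1)\sigma q_\alpha/3$. With the weights (17), $R(L,\Delta/2,\Delta)\le\alpha$ as soon as*
$$\Delta\ge2(n+1)\sigma\sqrt{\log(2n/\alpha)}.$$
3. *For any weights, $R(\mathrm{Id},\lambda,\Delta)\le\alpha$ requires $\Delta\ge\lfloor n^2/4\rfloor\sigma q_\alpha$.*

*Proof.* Let $s$ be the pattern of a positive decreasing sequence, and let $r=s-DL^{-1}z_s$. Around the cycle $0,1,\dots,n,0$, the signed sum of $s$ is $n-1$ and that of $DL^{-1}z_s$ is zero. Hence $(n+1)\|r\|_\infty\ge n-1$. Lemma 2 gives $\|r\|_\infty\le1-\eta$, so $\eta\le2/(n+1)$.

The weights (17) satisfy
$$w_j=a_j\frac{n-j}{n-1},\qquad w_{j-1}=a_j\frac{j-1}{n-1}.$$
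For $x_j=(n+1)/2-j$, this gives $(Lx)_j=a_jx_j+\gamma_j=\frac{n+1}2\gamma_j$. By (15), every path edge has $\eta_f=2/(n+1)$.

For the spokes, write $L=\operatorname{diag}(a)(2\,\mathrm{Id}-\Pi)$, where $\Pi$ is the transition matrix with
$$\Pi_{j,j+1}=\frac{n-j}{n-1},\qquad\Pi_{j,j-1}=\frac{j-1}{n-1}.$$
Then $a_j(L^{-1})_{ij}=\sum_{l\ge0}2^{-l-1}(\Pi^l)_{ij}$. The chain $\Pi$ is the Ehrenfest chain: its state is one plus the number of ones in a simple random walk on $\{0,1\}^N$, where $N=n-1$.

The displacement of the chain after $l$ steps is at most the Hamming distance of the walk from its start. That distance has mean $\frac N2\{1-(1-2/N)^l\}$. Averaging over $l$ gives
$$M_i\le\frac N{N+2}=1-\frac2{n+1}.$$
This proves part 1. Part 2 follows from (13) and (8).

For part 3, absorb $\lambda$ into the weights and put $\delta=\sigma q_\alpha$. Each path edge is free in the pattern of a positive decreasing sequence and in that of a negative decreasing sequence. For these two patterns, $z_s=\gamma+a$ and $z_s=\gamma-a$. By (11), both margins are at least $\delta$. Averaging them gives
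$$2w_i-w_{i-1}-w_{i+1}\ge\delta.$$
So $w_i-\delta\,i(n-i)/2$ is concave and vanishes at $i=0$ and $i=n$. It is therefore nonnegative. Inequality (19) in Appendix A, with $K=\mathrm{Id}$, gives $2w_i<\Delta$. Take $i=\lfloor n/2\rfloor$. ∎

## 6. Examples

In this section every vertex is observed with independent noise, and there is no sparsity penalty.

Suppose that $f$ is not a bridge. In the graph without $f$, let $\Omega$ be the effective resistance between the ends of $f$, and let $\Lambda$ be the $\ell_1$ norm of the unit current between them. In the full graph, a fraction $1/(1+w_f\Omega)$ of the current avoids $f$. Hence
$$\rho_f=\frac{w_f\Omega+\Lambda}{w_f\Omega+1},\qquad\text{and}\qquad\rho_f\ge2\iff\Lambda-w_f\Omega\ge2.\tag{18}$$

**Cycles and complete graphs.** The unweighted cycle on $N$ vertices has $\Omega=\Lambda=N-1$. The complete graph has $\Omega=2/(N-2)$ and $\Lambda=2$. Both have $\eta=2/N$. Joining the two ends of a sequence thus raises the required $\Delta/\sigma$ from at most order $\sqrt{\log N}$ to at least order $N$, for every preconditioner.

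**Three rectangles in an image.** Take the unweighted $N\times N$ grid, with $N$ divisible by $6$. Cut it below row $N/6$ and down the middle. The merged graph is a four-cycle with weights $N/6$, $N/2$, $5N/6$ and $N/2$. Its lightest edge has $\Lambda=3$ and $w_f\Omega=13/15$, so $\rho>2$.

Fusing one edge of this cycle leaves three rectangles that meet in a T. By Lemma 1 and Theorem 2, every preconditioner fails on one such image. With probability at least $1/2$, no value of $\lambda$ recovers its pattern, however large the contrast.

**Weighted grids.** We claim that a grid containing a $4\times5$ subgrid has $\rho\ge2$ for all positive weights.

First, the property $\eta>0$ passes from $G$ to any connected induced subgraph $G'$. We may assume $0\in G'$. Extend an ordering of $G'$ in two ways, placing the other vertices either below it in a fixed order or above it in the reverse order. The two patterns are opposite on all edges outside $G'$. Averaging Lemma 2 over them shows that the principal submatrix of $L^{-1}$ on $G'$ has all margins at least $\eta(G)$. Lemma 4 then gives $\eta(G')>0$.

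The boundary and middle column of a $4\times5$ grid induce three paths with common ends, of lengths $3$, $7$ and $7$. Let $f$ be a lightest edge of this subgraph, and scale the weights so that $w_f=1$. Say that $f$ lies on a path of length $\ell_1$. The other two paths have lengths $\ell_2,\ell_3$ and conductances $C_2\ge1/\ell_2$, $C_3\ge1/\ell_3$. Then
$$\Lambda=\ell_1-1+\frac{\ell_2C_2+\ell_3C_3}{C_2+C_3},\qquad\Omega\le\ell_1-1+\frac1{C_2+C_3}.$$
Since $(\ell_2-2)C_2+(\ell_3-2)C_3\ge\frac13+\frac57>1$, we obtain $\Lambda-\Omega>2$. The claim follows from (18).

## 7. Conclusions and Discussions

The Puffer Transformation was designed to orthogonalize a design. On a graph with cycles orthogonality is out of reach, yet its Laplacian extension still satisfies the irrepresentable condition for all signals whenever any preconditioner does. The same is true for each bound on the number of pieces. Whether all patterns can be recovered is decided by solving one Laplacian system per edge. In the language of Fukuda and Weibel (2007), Theorem 2 identifies the weighted graphical zonotopes $\partial J(0)$ that have a perfectly centered linear image.

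For the jump pattern alone, Qian and Jia concluded that recovery is governed by the noise level rather than the length of the sequence. For joint recovery by (2) the length is decisive, even when the number of blocks is bounded. This supports their suggestion of recovering the jumps first and the sparsity afterwards. It also supports the thresholded and two-step estimators of Graczyk et al. (2023) and Hejný et al. (2024), to which our lower bounds do not apply.

Our lower bounds are worst-case over signals and assume that $F$ does not depend on the data. Theorem 2 allows a data-driven $\lambda$, while Theorems 3, 5 and 6 assume nonrandom tuning parameters. We do not know whether the factor $3$ in (12) can be reduced. The bounds in part 2 of Theorem 6 agree up to a constant when $\alpha\le1/n$, but for fixed $\alpha$ a factor $\sqrt{\log n}$ remains between them.

## Appendix A. Proof of Theorem 3

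Suppose that $R(Q,\lambda,\Delta)\le\bar\Phi(\delta/\tau)$ for some $\delta>0$. It suffices to show that $\eta>0$ and $\delta<3\eta\Delta/2$. Put $K=\lambda Q^{-1}$. Note that every signal in $\mathcal M(\Delta)$ is recovered with probability above $1/2$.

**Step 1: margins of free edges.** Let $f$ be free in $s$, and let $x$ have the pattern obtained by fusing $f$. For large $c$, the signal $cx$ lies in $\mathcal M(\Delta)$. By (11), $R\ge\bar\Phi(m_K(s,f)/\tau_f)$, and so $m_K(s,f)\ge\delta$. Thus Lemma 4 applies, and $\eta>0$.

Next take any $x'$ with $b_f^Tx'=s_f$. For large $c$, the signal $\mu^*=cx+\Delta x'$ lies in $\mathcal M(\Delta)$ and has pattern $s$. If it is recovered, then $\hat\mu=Y-Kz_s$, so
$$0<s_fb_f^T\hat\mu=\Delta+s_fb_f^T\epsilon-m_K(s,f).$$
This event has probability above $1/2$. Hence $m_K(s,f)<\Delta$.

**Step 2: edges away from a given edge.** Fix any edge $f=(i,j)$ and put $h=Kb_f$. Let $S$ be the sum of $w_e|b_e^Th|$ over the edges meeting neither $i$ nor $j$.

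Order $V\setminus\{i,j\}$ according to $h$, breaking ties arbitrarily. Place $i$ just above $j$, and put this pair either above or below all the other vertices. This gives two patterns in which $f$ is free and $s_f=1$. They are opposite on the edges sharing one end with $f$. On the edges counted in $S$, both satisfy $s_eb_e^Th=|b_e^Th|$. Averaging their margins $h^Tz_s$ and using Step 1 gives
$$w_fb_f^TKb_f+S<\Delta.\tag{19}$$

**Step 3: a signal with three levels.** Let $\psi=1_{\{i\}}-1_{\{j\}}$, so that $\mu^*=\Delta\psi$ lies in $\mathcal M(\Delta)$. The vector $D\psi$ equals $2$ on $f$, equals $\pm1$ on the edges sharing one end with $f$, and vanishes elsewhere. By (4) and (19), every $z\in\partial J(\mu^*)$ satisfies
$$h^Tz\ge h^TL\psi-w_fb_f^Th-S>h^TL\psi-\Delta.$$
Recovery of $\mu^*$ therefore implies
$$0<b_f^T\hat\mu=2\Delta+b_f^T\epsilon-h^Tz<3\Delta+b_f^T\epsilon-h^TL\psi.$$
This has probability above $1/2$, so $b_f^TKL\psi<3\Delta$.

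Now let $f$ be the edge supplied by Lemma 4. Apply that lemma to $1_{\{i\}}$ and to $-1_{\{j\}}$, and add the two inequalities. We obtain
$$2\delta\le\eta\,b_f^TKL\psi<3\eta\Delta.\qquad∎$$

## Appendix B. Proof of Theorem 4

Statement 2 clearly implies statement 1.

Assume statement 1. Let $H$ be a merged graph with at most $k+1$ vertices, and let $\nu$ be a signal on $H$. If $\nu$ has no fused edge, the irrepresentable condition on $H$ is trivial. Otherwise $U\nu$ has at most $k$ pieces, and Definition 2 provides a pair $(v,u)$ with $v=U\bar v$ for some $\bar v$.

Multiplying $Qv=D^TWu$ by $U^T$ gives the corresponding equation on $H$ for $U^TQU$. In it, $u$ is replaced by its weighted averages over merged edges, directed alike. So $U^TQU$ satisfies the condition for every signal on $H$, and Theorem 2 gives statement 3.

Now assume statement 3. Let $\mu$ have at most $k$ pieces, and put $s=\operatorname{sign}(D\mu)$. Since $L$ is positive definite, exactly one signal $v$ that is constant on the pieces makes
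$$d=Lv-D^TWs$$
orthogonal to all such signals. We must write $d=D^TWu'$, with $u'$ supported on the fused edges and $\|u'\|_\infty<1$. By the max-flow min-cut theorem, this is possible if
$$|d^T1_A|<w(A,B\setminus A)\tag{20}$$
for each piece $B$ and each nonempty $A\subsetneq B$. Here $w(A,B\setminus A)$ is the total weight between the two sets.

It is enough to check (20) when $A$ and $B\setminus A$ are both connected. Indeed, we may split $A$ into components, and then split the complement in $B$ of each component into components. The cut weights add, and since $d^T1_B=0$, the terms $d^T1_A$ add up to sign.

For such an $A$, merge $G$ along the pieces of $\mu$, with $B$ split into $A$ and $B\setminus A$. The merged graph has at most $k+1$ vertices, and the merged signal has exactly one fused edge $f$. By Theorem 2, its Laplacian $U^TLU$ satisfies the irrepresentable condition. Writing $\bar b_f$ for the incidence vector of $f$, we get
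$$U^T(LU\bar v-D^TWs)=w(A,B\setminus A)\,\bar u_f\,\bar b_f,\qquad\bar b_f^T\bar v=0,\quad|\bar u_f|<1.$$
Thus $U\bar v$ has the property that defines $v$, so $U\bar v=v$. Taking the inner product with the indicator of the merged vertex $A$ gives (20). ∎

## Appendix C. Proof of Theorem 5

Write $a=\lambda_1/\lambda_2=2\cosh t-2$ with $t>0$. Let $t_*=\log(1+\sqrt2)$. Then $\sinh t_*=1$, and $t=t_*$ corresponds to $a=2\sqrt2-2$.

**Flow lengths.** We have $L=a\,\mathrm{Id}+L_0$, where $L_0$ is the Laplacian of the path. Solving the three-term recurrence gives the entries of $\Gamma=L^{-1}$:
$$\Gamma_{ij}=\frac{\cosh\big(t(i-\frac12)\big)\cosh\big(t(n+\frac12-j)\big)}{\sinh t\,\sinh(tn)},\qquad i\le j.$$
Here $\gamma=1_{\{1\}}-1_{\{n\}}$, so (15) becomes
$$\eta_{(i,i+1)}=\frac{\cosh\big(t(n/2-i)\big)}{\cosh(tn/2)}>0.\tag{21}$$

For the spokes, let $d_j=|j-i|$. Then $L_0d=1_{\{1\}}+1_{\{n\}}-2\cdot1_{\{i\}}$ and $a\Gamma d=d-\Gamma L_0d$. With $x=i-(n+1)/2$, this gives
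$$M_i=2\Gamma_{ii}-\Gamma_{1i}-\Gamma_{in}=\frac{\cosh(tn)+\cosh(2tx)-2\cosh(t/2)\cosh(tn/2)\cosh(tx)}{\sinh t\,\sinh(tn)}.$$
The numerator is less than $\sinh(tn)$, because
$$e^{-tn}+\cosh(2tx)<2\cosh^2(tx)\le2\cosh(tn/2)\cosh(tx).$$
Taking $|x|\le1/2$ for the lower bound, we conclude that
$$1-\frac{\cosh^2(t/2)}{\sinh(tn/2)}\le\sinh t\cdot\max_iM_i<1.\tag{22}$$

**Part 1.** If $t\ge t_*$, then (14), (21) and (22) give $\eta>0$ for every $n$. If $t<t_*$, then $\max_iM_i\to1/\sinh t>1$ as $n\to\infty$. Theorem 2 completes the proof.

**A lower bound on $a$.** Let $n\ge4$, and suppose that the error probability is at most $\alpha$ on the signals in $\mathcal M(\Delta)$ with at most three blocks. We show that $a>1/6$.

Merge the vertices $3,\dots,n$, and put $m=n-2\ge2$. The merged fan has spoke weights $(a,a,am)$. A current from $1$ to $0$ has potentials proportional to
$$\big(1+a+m(2a+a^2),\ 1+am,\ 1\big).$$
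By (14), $\eta_{(1,0)}=p_1-p_3$, where the $p_j$ are the spoke currents. This is a positive multiple of $1+a-m(1-2a-a^2)$, which is negative when $a\le1/6$. Lemma 1 and (13) rule that out.

**Part 2, lower bound.** Suppose that $R\le\alpha$. Then $\eta>0$ and $t>t_0$, where $2\cosh t_0-2=1/6$. If $t<t_*$, then (22) and $\max_iM_i<1$ give
$$t_*-t\le1-\sinh t\le\frac{\cosh^2(t/2)}{\sinh(tn/2)}\le\frac4{t_0n}.$$
So $t\ge t_*-4/(t_0n)$ in every case. By (21) at $i=\lfloor n/2\rfloor$,
$$\eta\le\frac{\cosh(t/2)}{\cosh(tn/2)}\le2e^{-t(n-1)/2}\le2e^{2/t_0}e^{-t_*(n-1)/2}.$$
Now apply (13) with $\tau=\sigma$.

**Part 2, upper bound.** Take $t=t_*+1/n$, $Q=L$, $\lambda_2=\Delta/2$ and $\Delta=C\sigma e^{t_*n/2}$. Since $\sinh t\ge1+1/n$, inequality (22) gives $\eta_{(i,0)}\ge1/(n+1)$. Formula (21) gives
$$\eta_{(i,i+1)}\ge e^{-1/2}e^{-t_*n/2}\cosh\big(t_*(n/2-i)\big).$$
By (8),
$$R\le n\exp\Big(-\frac{C^2e^{t_*n}}{8(n+1)^2}\Big)+\sum_{i=1}^{n-1}\exp\Big(-\frac{C^2\cosh^2(t_*(n/2-i))}{16e}\Big).$$
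Both terms tend to zero as $C\to\infty$, uniformly in $n$.

**Part 3.** We know that $a>1/6$. Merge the path into $k$ intervals, each of length at least $\ell=\lfloor n/k\rfloor$. The merged fan $H$ has unit path weights and spoke weights at least $\ell/6$.

On $H$, let $i=\lfloor k/2\rfloor$, $f=(i,i+1)$, and let $h$ be the potential of the unit current between the ends of $f$. By (16), $|h_j|$ falls by a factor of at least $1+\ell/6\ge n/(6k)$ at each step away from $f$. Also $|h_i|+|h_{i+1}|=I_f\le1$. Hence, by Lemma 5,
$$\eta(H)\le\eta_f=h_1-h_k\le\Big(\frac n{6k}\Big)^{1-\lfloor k/2\rfloor}.$$
The vector $\bar Y$ of Lemma 1 is a linear unbiased estimator of $\nu^*$. By the Gauss–Markov theorem, each of its edge differences has variance at least $\sigma^2/n$. Applying (13) on $H$ proves the claim. ∎
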